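# Signs as Labels: Near-Optimal ℓ₁ Convergence of Two-Circuit Training under Lipschitz Compression Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-circuit training pairs a fast circuit, whose gradients are distorted by compression, with a slow uncompressed anchor. In COMPASS, the anchor returns only the signs of a moving average of its gradients. We ask how many more replies this anchor must send than one that returns exact gradients. We consider an $L$-smooth nonconvex objective on $\mathbb R^d$ with initial gap $\Delta$. The compression error may be arbitrarily large, but is $\delta$-Lipschitz in a weighted norm, with $\delta\le L$. Our method uses the delayed signs as *labels* for learning one threshold per coordinate. With noiseless gradients, known constants and logarithmically many restarts, it reaches expected $\ell_1$ gradient norm $\varepsilon$ after
$$O\big(\delta\Delta/\varepsilon^2+\log^2(dL\Delta/\varepsilon^2)\big)$$
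replies. In high dimension, even an exact anchor needs $\Omega(\delta\Delta/\varepsilon^2)$ replies. Signs therefore cost a constant factor and an additive polylogarithmic term. The choice of norm matters: for Euclidean stationarity, we give instances that need $O(\log d)$ exact replies but $\Omega(\sqrt d)$ sign replies.

## 1 Introduction

Compressing activations makes pipeline-parallel training possible over slow links, at the cost of biased gradients. Ramasinghe et al. (2026) compensate with an anchor that runs uncompressed passes on delayed weights. COMPASS (Anonymous, 2026) reduces each anchor reply to one sign per coordinate and finds that this works well in its experiments.

Anchor passes are slow, so the number of replies matters as well as their size. An exact reply reveals the compression error at a checkpoint. The fast circuit can then correct for that error until it changes, and the number of replies depends on how quickly the *error* varies (Chayti and Karimireddy, 2024). A sign supplies no value to subtract, and it can become wrong as soon as the *gradient* varies. This suggests that a sign anchor must reply far more often.

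We show that it need not, when the error is Lipschitz and stationarity is measured in $\ell_1$. Our fast circuit predicts, at every step, the signs that the anchor would return there, and moves according to that prediction. The anchor checks one random step per window. A wrong prediction shows which way a threshold should move. This information becomes stale only at the rate at which the compression error changes.

We call the method *sign calibration*. Its convergence bound assumes neither that compressed gradients align with true ones nor that delayed signs remain mostly correct. In the noiseless setting, its reply count matches the high-dimensional lower bound for exact anchors, up to a constant factor and an additive squared logarithm. We also show that one additive logarithm is necessary, and that the comparison fails in the Euclidean norm.

## 2 Related Work

**Two-circuit training.** The bounds of Ramasinghe et al. (2026) and COMPASS assume that the correction retains enough gradient signal. COMPASS also assumes a weighted anchor sign-error rate below one half at every step, and its additive retention errors leave a floor. We replace these conditions with a Lipschitz condition on the compression error.

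**Optimization with a proxy.** Correcting a cheap objective under Hessian similarity is a well-developed idea (Shamir et al., 2014; Woodworth et al., 2023). The closest result is that of Chayti and Karimireddy (2024), who replace smoothness by similarity in the nonconvex complexity using real-valued gradients. Chayti et al. (2026) track the missing gradient component from function values, at a cost polynomial in $d$. Similarity can also be combined with compression (Beznosikov et al., 2023), and quantizers can exploit side information (Mayekar et al., 2021). Those encoders are designed to convey magnitudes. Our anchor's replies would be unchanged if each gradient coordinate were multiplied by its own positive constant.

**Sign methods.** Sign descent is naturally analyzed with $\ell_\infty$ smoothness and $\ell_1$ stationarity (Bernstein et al., 2018; Balles et al., 2020). Tao et al. (2026) prove lower bounds for signSGD in this geometry. Anikin et al. (2026) study box localization from sign queries. These works use no proxy.

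**Tracking from one bit.** Our threshold update is a form of adaptive delta modulation (Jayant, 1970), with the multipliers of Rprop (Riedmiller and Braun, 1993). As in the perceptron, it uses a label only after a mistake. Paes Leme et al. (2021) track a drifting value, up to polylogarithmic factors, when the learner chooses every comparison point. Here the trajectory sets the comparison points, and a coordinate may receive no usable label for arbitrarily long. Lemma 6 handles this feedback, with no logarithmic factor in the per-round cost when the drift is bounded in mean square.

## 3 Preliminaries: The Sign Anchor

Let $F:\mathbb R^d\to\mathbb R$ be the objective and $g$ the gradient field of the fast circuit under a fixed codec. The compression error is $b=\nabla F-g$. We set $\operatorname{sign}(0)=+1$, $z_+=\max\{z,0\}$ and $\log_+z=\log\max\{z,1\}$.

The anchor has a fixed decay $\beta\in[0,1)$ and starts each run from $M_0=0$. On receiving checkpoint $x_j$, it computes
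$$M_j=\beta M_{j-1}+(1-\beta)\big(\nabla F(x_j)+\zeta_j\big),\qquad s_j=\operatorname{sign}(M_j),\tag{1}$$
where $\zeta_j$ is noise, and replies with $s_j$. This is the COMPASS gradient interface. At step $t$, the fast circuit observes $g_t=g(w_t)+\xi_t$. The Signed-EMA rule of COMPASS combines $g_t$ with the latest reply $s$ as $\alpha g_t+(1-\alpha)|g_t|\odot s$.

Fix known weights $p_i\ge 1/(2d)$ with $\sum_i p_i=1$, and let $\|v\|_*=(\sum_i v_i^2/p_i)^{1/2}$. Cauchy–Schwarz gives $\|v\|_1\le\|v\|_*$.

**Assumption 1 (Smoothness).** $\|\nabla F(x)-\nabla F(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$, and $F(w_0)-\inf F\le\Delta$.

**Assumption 2 (Lipschitz error).** $\|b(x)-b(y)\|_*\le\delta\|x-y\|_\infty$ for all $x,y$.

**Assumption 3 (Noise).** $\mathbb E\|\xi_t\|_*^2\le\sigma^2$ and $\mathbb E\|\zeta_j\|_*^2\le\sigma^2$ for all $t,j$. The noise need not have mean zero.

The usual Euclidean assumptions are a special case. If $\nabla F$ and $b$ have Euclidean Lipschitz constants $L_2$ and $\delta_2$, uniform weights give $L=dL_2$ and $\delta=d\delta_2$.

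## 4 Method

A run takes an initial offset $a\in\mathbb R^d$, a step size $\eta>0$ and a drift scale $h>0$. It makes $T=NK$ fast steps, split into consecutive windows $I_1,\dots,I_N$ of length $K$. Its output $\hat w$ is uniform among $w_0,\dots,w_{T-1}$.

### 4.1 Predicting the Anchor's Signs

The fast circuit keeps its own average $\widetilde M$, starting from zero. In window $j$, it uses thresholds $c_j\in\mathbb R^d$ and takes the steps
$$u_t=\operatorname{sign}\big(\beta\widetilde M_{j-1}+(1-\beta)(g_t+a)+c_j\big),\qquad w_{t+1}=w_t-\eta u_t.\tag{2}$$
It draws $\tau_j$ uniformly from $I_j$, independently of all iterates and fast gradients through that window. It sends $x_j=w_{\tau_j}$ to the anchor and sets
$$\widetilde M_j=\beta\widetilde M_{j-1}+(1-\beta)(g_{\tau_j}+a).$$
Thus $u_{\tau_j}=\operatorname{sign}(\widetilde M_j+c_j)$ is a prediction of $s_j$. The random index lets one check represent the whole window. Cutkosky et al. (2023) use a related sampling device along a single step.

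### 4.2 Updating the Thresholds

Each threshold comes from a scalar *tracker* with state $(c,\rho,q)$, initially $(0,0,+1)$. One round of a tracker with parameter $h'>0$ has two parts:

1. Set $\rho\leftarrow\rho+h'$ and output $c$.
2. If a label $s\in\{-1,+1\}$ is supplied, multiply $\rho$ by $6/5$ when $s=q$ and by $1/2$ otherwise. Then set $c\leftarrow c+s\rho$ and $q\leftarrow s$.

Coordinate $i$ has two trackers with parameter $hp_i$, one for odd windows and one for even windows. The tracker used in window $j$ receives the label $s_{j,i}$ only if $s_{j,i}\ne u_{\tau_j,i}$. Reply $j$ is first needed in window $j+2$. The anchor can therefore take $K$ fast steps to answer without blocking training.

### 4.3 Calibrating the Initial Offset

We begin with $a=-g(w_0)$ and make a few short runs. After each, we replace $a$ by $-g(\hat w)$, return to $w_0$, and reset the trackers and both averages. A final run uses the last offset. Appendix A.3 gives the schedule. The anchor sends only signs throughout.

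## 5 Analysis

The thresholds aim at the unobserved difference $y_j=M_j-\widetilde M_j$. A wrong prediction reveals on which side of the threshold this difference lies. The distance between them also bounds the harm done by the mistake.

**Proposition 1.** *If $s_{j,i}\neq u_{\tau_j,i}$, then $s_{j,i}(y_{j,i}-c_{j,i})=|y_{j,i}-c_{j,i}|\ge|M_{j,i}|$.*

*Proof.* Dropping indices, $s(y-c)=sM-s(\widetilde M+c)=|M|+|\widetilde M+c|$. □

Appendix A proves the next two results.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $h\ge3\delta K\eta+4\sigma$. Define*
$$A=\frac{2}{(1-\beta)^2},\qquad X=\|b(w_0)-a\|_1,\qquad B=X\big(9+6\log_+(4dX/h)\big).$$
*Then one run satisfies*
$$\mathbb E\|\nabla F(\hat w)\|_1\le A\left[\frac{\Delta}{\eta T}+\frac{L\eta}{2}+53h+\frac{4B}{N}\right].$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with known constants, $0\le\delta\le L$, and gradients are noiseless. Let $Q=L\Delta/\varepsilon^2\ge2$. With the restarts of Section 4.3, sign calibration achieves $\mathbb E\|\nabla F(\hat w)\|_1\le\varepsilon$ using*
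$$O\!\left(\frac{\delta\Delta}{\varepsilon^2}+\log^2(dQ)\right)\text{ anchor replies}\quad\text{and}\quad O\big(Q+\log^2(dQ)\big)\text{ fast gradients}.$$
*The hidden constants depend only on $\beta$.*

We draw three conclusions. First, the size of the compression error leaves no floor. It enters Theorem 2 only through $B/N$ and does not enter Theorem 3. Gradient noise does leave a floor of order $\sigma$ in the bound.

Second, the delay $K$ multiplies $\delta$ and does not multiply $L$. For $K\le L/\delta$, its contribution through $h$ has the same order as the ordinary step-size term $L\eta$.

Third, the bound gives a reason to choose the codec by activation variance. For a least-squares layer, a rank-$r$ principal-component basis gives constants with $\delta/L=\lambda_{r+1}/\lambda_1$, where the $\lambda_k$ are the eigenvalues of the activation Gram matrix. This holds even if the basis discards the entire initial gradient (Appendix A.4).

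## 6 Lower Bounds

The following results allow randomized algorithms, arbitrary checkpoints, no delay, and resets of the anchor's average. Gradients are noiseless. Appendix B gives the proofs.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $0\le\delta\le L$ and $Q=L\Delta/\varepsilon^2$. Consider an algorithm that guarantees $\mathbb E\|\nabla F(\hat w)\|_1\le\varepsilon$ under Assumptions 1 and 2 with uniform weights.*

*(a) In a suitable dimension, it needs at least $c\,\delta\Delta/\varepsilon^2-1$ anchor replies, even if these are exact gradients. In a suitable dimension, it also needs at least $cQ-1$ gradients from the two circuits together.*

*(b) With anchor (1), it needs at least $\frac12\log_2(Q/8)$ replies in every dimension, even if $\delta=0$.*

Part (a) is a reduction to Carmon et al. (2020), and part (b) is a standard counting argument. They show that both leading terms in Theorem 3 are optimal and that an additive term is unavoidable. The next result shows that the Euclidean guarantee for exact anchors cannot be matched.

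**Theorem 5.** *Let $d\ge256$, and consider any algorithm that uses at most $\sqrt d/16-1$ replies of anchor (1). There is an instance with $g=0$, $w_0=0$, $L_2=\delta_2=2$ and $\Delta=16\log d+1$ on which*
$$\Pr\big[\|\nabla F(\hat w)\|_2\ge1/5\big]\ge1/2.$$
*On every instance with these constants, $O(\log d)$ exact replies suffice to reach Euclidean gradient norm below $1/5$.*

## 7 Conclusion

For $\ell_1$ stationarity with Lipschitz compression error and noiseless gradients, the signs that COMPASS already transmits are nearly as useful as exact gradients in the worst case. Our analysis concerns plain sign steps, a fixed objective and a fixed codec. It does not cover AdamW or RLVR, and we have not measured $\delta/L$ in language models. The gap between the additive terms in Theorems 3 and 4(b) remains open.

## 8 AI Use Statement

An AI model wrote this paper. The proofs have not been machine-checked, and no experiments were run.

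## A Convergence Analysis of Sign Calibration

### A.1 Setup

For a scalar $v$ and $h>0$, define the drift cost
$$\mathcal E_h(v)=11h+9|v|+6|v|\log_+(|v|/h).$$
For a vector $v$, let $\mathcal E(v)=\sum_i\mathcal E_{hp_i}(v_i)$. The function $\mathcal E-11h$ is convex, nonnegative and zero at the origin. The threshold error on the mistakes of window $j$ is
$$R_j=\sum_{i:\ s_{j,i}\ne u_{\tau_j,i}}|y_{j,i}-c_{j,i}|.$$

### A.2 Lemmas

**Lemma 6 (Tracking with intermittent labels).** *Let $y_0=0$ and let $y_1,\dots,y_n$ be real numbers. Suppose a tracker with parameter $h$ outputs $c_1,\dots,c_n$. In an arbitrary set $U$ of rounds, it receives labels satisfying $s_j(y_j-c_j)\ge0$. Then*
$$\sum_{j\in U}|y_j-c_j|\le\sum_{j=1}^n\mathcal E_h(y_j-y_{j-1}).$$

*Proof.* Let $\psi(z)=z\log z-z+1$ for $z\ge1$, and $\psi(z)=0$ on $[0,1]$. For $\rho>0$, put
$$H(x,\rho)=\rho\,\psi(|x|/\rho),\qquad \Phi(x,\rho)=11\rho+3x+12(-x-\rho)_++6H(x,\rho),$$
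and set $\Phi(0,0)=0$. Since $H$ is the perspective of a convex function, $\Phi$ is convex and positively homogeneous, hence subadditive. Considering $x\ge-\rho$ and $x<-\rho$ separately gives $\Phi\ge8\rho\ge0$.

We evaluate $\Phi$ at $x=q(y-c)$, where $y$ is the current target. Its initial value is zero.

*Drift.* At the start of round $j$, the pair $(x,\rho)$ increases by $(qv,h)$, where $v=y_j-y_{j-1}$. By subadditivity, $\Phi$ increases by at most $\Phi(qv,h)$. This is at most $\mathcal E_h(v)$, because $3x+12(-x)_+\le9|x|$ and $\psi(z)\le z\log_+z$.

*Labels.* We show that a label decreases $\Phi$ by at least $z=|y-c|$. By homogeneity, we may assume $\rho=1$ before the update. Afterwards, $x'=s(y-c-s\rho')=z-\rho'\ge-\rho'$, so the third term of $\Phi$ is zero. There are two cases.

If $s=q$, then $x=z$ and $\rho'=6/5$. The first two terms change by $11/5-18/5=-7/5$, and the third remains zero. Since $|x'|/\rho'\le\max\{1,z/\rho'\}$, we have $H(x',\rho')\le H(z,\rho')$. Moreover,
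$$\partial_\rho H(z,\rho)=-(z/\rho-1)_+\le1-z/\rho.$$
Integrating from $1$ to $6/5$ shows that $H$ changes by at most $1/5-z\log(6/5)$. The total change is at most $-1/5-6z\log(6/5)\le-z$.

If $s=-q$, then $x=-z$ and $\rho'=1/2$. The first two terms change by $6z-7$, and the third by $-12(z-1)_+$. The change in $H$ is $\frac12\psi(|2z-1|)-\psi(z)$. This vanishes for $z\le1$ and has derivative $\log(2-1/z)\le\log2$ for $z>1$. Since $12-6\log2\ge7$, the total change is at most
$$6z-7-7(z-1)_+\le-z.$$

Summing over rounds and using $\Phi\ge0$ proves the lemma. □

**Lemma 7 (Total cost of mistakes).** *Under the hypotheses of Theorem 2, $\sum_{j=1}^N\mathbb E R_j\le26hN+2B$.*

*Proof.* Let $e_j=b(x_j)-a+\zeta_j-\xi_{\tau_j}$, and set $e_j=y_j=0$ for $j\le0$. Subtracting the two averages gives $y_j=(1-\beta)\sum_{k\ge0}\beta^ke_{j-k}$.

By Proposition 1, Lemma 6 applies to every tracker on every sample path. Hence
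$$\sum_{j=1}^NR_j\le\sum_{j=1}^N\mathcal E(y_j-y_{j-2})\le\sum_{j=1}^N\mathcal E(e_j-e_{j-2}).\tag{3}$$
The second inequality is Jensen's inequality for $\mathcal E-11h$ with weights $(1-\beta)\beta^k$. After summation over $j$, each increment has total weight at most one.

For any vectors $e$ and $v$, convexity gives $\mathcal E(e+v)\le\frac12\mathcal E(2e)+\frac12\mathcal E(2v)$. We use $p_i\ge1/(2d)$ in the first term and $\log_+(2z)\le z$ in the second:
$$\mathcal E(e+v)\le11h+\|e\|_1\Big(9+6\log_+\frac{4d\|e\|_1}{h}\Big)+9\|v\|_*+\frac{6\|v\|_*^2}{h}.\tag{4}$$

For $j\ge3$, take $e=0$ and $v=e_j-e_{j-2}$. For $j\le2$, take $e=b(w_0)-a$ and $v=e_j-e$. In both cases, $v$ consists of at most four noise terms and a difference of $b$ at points within $\ell_\infty$ distance $3K\eta$. Minkowski's inequality gives
$$(\mathbb E\|v\|_*^2)^{1/2}\le3\delta K\eta+4\sigma\le h.$$
Here $\mathbb E\|\xi_{\tau_j}\|_*^2\le\sigma^2$ because $\tau_j$ is independent of its window. Each term on the right of (3) therefore has mean at most $26h$, plus $B$ when $j\le2$. □

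### A.3 Main results

**Proof of Theorem 2.** Smoothness gives $F(w_{t+1})\le F(w_t)-\eta\langle\nabla F(w_t),u_t\rangle+L\eta^2/2$. We sum over $t$ and use the independence of each $\tau_j$ from its window:
$$\frac1N\sum_{j=1}^N\mathbb E\langle\nabla F(x_j),u_{\tau_j}\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle\nabla F(w_t),u_t\rangle\le\frac{\Delta}{\eta T}+\frac{L\eta}{2}.\tag{5}$$
Rearranging (1) gives
$$\nabla F(x_j)=\frac{M_j-\beta M_{j-1}}{1-\beta}-\zeta_j.\tag{6}$$
By Proposition 1, $\langle M_j,u_{\tau_j}\rangle\ge\|M_j\|_1-2R_j$. Therefore
$$\langle\nabla F(x_j),u_{\tau_j}\rangle\ge\frac{\|M_j\|_1-\beta\|M_{j-1}\|_1-2R_j}{1-\beta}-\|\zeta_j\|_1.$$
Since $M_0=0$, we have $\sum_j(\|M_j\|_1-\beta\|M_{j-1}\|_1)\ge(1-\beta)\sum_j\|M_j\|_1$. Combining this with (5) and Lemma 7 yields
$$\overline M:=\frac1N\sum_j\mathbb E\|M_j\|_1\le\frac{\Delta}{\eta T}+\frac{L\eta}{2}+\sigma+\frac{52h+4B/N}{1-\beta}.$$
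Finally, independence and (6) give
$$\mathbb E\|\nabla F(\hat w)\|_1=\frac1N\sum_j\mathbb E\|\nabla F(x_j)\|_1\le\frac{1+\beta}{1-\beta}\,\overline M+\sigma.$$
The claim follows from $2\sigma\le h$. □

**Proof of Theorem 3.** We first replace $\delta$ by $\max\{\delta,L\log_2Q/Q\}$. This preserves Assumption 2 and $\delta\le L$, and adds at most $\log_2Q$ to $\delta\Delta/\varepsilon^2$. Define
$$\gamma_0=\sqrt{\delta\Delta}\in[\varepsilon,\sqrt{L\Delta}],\qquad\gamma_1=\frac{\varepsilon}{110A},\qquad\Lambda=9+6\log(1760AdQ).$$

*One run.* For $\gamma>0$ and an integer $N\ge3\delta\Delta/\gamma^2$, a $(\gamma,N)$-run uses
$$K=\Big\lceil\frac{L\Delta}{N\gamma^2}\Big\rceil,\qquad\eta=\frac{\Delta}{\gamma NK},\qquad h=\gamma.$$
It takes at most $N+L\Delta/\gamma^2$ fast steps. We have $\Delta/(\eta T)=\gamma$, $L\eta\le\gamma$ and $3\delta K\eta\le h$. Theorem 2 and the step length give
$$\mathbb E\|\nabla F(\hat w)\|_1\le A(55\gamma+4B/N),\qquad\|\hat w-w_0\|_\infty\le\Delta/\gamma.\tag{7}$$

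*Calibration.* Set $N_0=\lceil8A\Lambda\rceil\ge3$ and $\hat w^0=w_0$. Let $\hat w^{k+1}$ be the output of a $(\gamma_0,N_0)$-run from $w_0$ with offset $a^k=-g(\hat w^k)$. Write $X_k=\|b(w_0)-a^k\|_1$.

A sign step of length $\|\nabla F(w_0)\|_1/L$ decreases $F$ by at least $\|\nabla F(w_0)\|_1^2/(2L)$. Thus $X_0=\|\nabla F(w_0)\|_1\le\sqrt{2L\Delta}$. For every $k$,
$$b(w_0)-a^k=\nabla F(\hat w^k)+b(w_0)-b(\hat w^k).$$
Since $\delta\Delta/\gamma_0=\gamma_0$, the distance bound in (7) gives, on every sample path,
$$X_k\le\|\nabla F(\hat w^k)\|_1+\gamma_0\le\sqrt{2L\Delta}+L\Delta/\gamma_0+\gamma_0\le4Q\varepsilon.\tag{8}$$
Any run with offset $a^k$ and $h\ge\gamma_1$ therefore has $B\le\Lambda X_k$. We apply (7) conditionally on $a^k$ and use the first inequality of (8) to obtain
$$\mathbb EX_{k+1}\le\tfrac12\mathbb EX_k+56A\gamma_0.$$
After $m=\lceil\frac12\log_2(2L/\delta)\rceil$ runs, $\mathbb EX_m\le\gamma_0+112A\gamma_0\le113A\gamma_0$.

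*Final run.* We make a $(\gamma_1,N_1)$-run with offset $a^m$, where
$$N_1=\big\lceil3\delta\Delta/\gamma_1^2+904A^2\Lambda\gamma_0/\varepsilon\big\rceil.$$
By (7), its expected gradient norm is at most $55A\gamma_1+452A^2\Lambda\gamma_0/N_1\le\varepsilon$.

*Cost.* We have $L/\delta\le Q/\log_2Q$, so $m=O(\log Q)$ and $mL/\delta=O(Q)$. Also, $2\Lambda\gamma_0/\varepsilon\le\Lambda^2+\delta\Delta/\varepsilon^2$. The number of replies is thus
$$mN_0+N_1=O(\delta\Delta/\varepsilon^2+\Lambda^2).$$
The number of fast gradients exceeds this by at most $mL/\delta+L\Delta/\gamma_1^2+m+1=O(Q)$. □

### A.4 Interpretation

**Fresh signs from stale ones.** For $\beta=\sigma=0$, Proposition 1 and Lemma 7 imply
$$\frac1T\sum_{t<T}\mathbb E\sum_i|\nabla_iF(w_t)|\,\mathbf 1\big[u_{t,i}\ne\operatorname{sign}\nabla_iF(w_t)\big]\le26h+\frac{2B}{N}.$$
This bounds the sign error against the *current* gradient, averaged over all fast steps, although the anchor sees only one step in $K$.

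**Latency.** The bounds in (7) remain valid for any larger $K$. An anchor latency of $K_0\ge1$ steps can therefore be hidden using $O\big(Q+K_0(\delta\Delta/\varepsilon^2+\log^2(dQ))\big)$ fast steps in total.

**The learned basis.** Let $F(W)=\frac12\|ZW-Y\|_F^2$, where $Z$ holds the activations. Let $C=Z^\top Z$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $P$ project onto its top $r$ eigenvectors. The compressed loss $\frac12\|ZPW-Y\|_F^2$ has gradient $g=P\nabla F$, because $P$ commutes with $C$. Hence
$$b(W)=(I-P)(CW-Z^\top Y).$$
We may take $L_2=\lambda_1$ and $\delta_2=\lambda_{r+1}$ for every $Y$. If $PZ^\top Y=0\ne Z^\top Y$, then $g(0)=0$. Noiseless Signed-EMA with this basis never leaves $W=0$, for any blend $\alpha$, whereas Theorem 3 still applies.

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4

We use two published results.

- **Carmon et al. (2020, Theorem 2, first-order smoothness).** For all $\ell,\Delta,\varepsilon'>0$, there is a dimension $n$, polynomial in $1+\ell\Delta/\varepsilon'^2$, with the following property. Consider functions $f$ on $\mathbb R^n$ with Euclidean $\ell$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Any randomized algorithm that, for every such $f$, queries a point with $\|\nabla f\|_2\le\varepsilon'$ with probability at least $1/2$ needs $\Omega(\ell\Delta/\varepsilon'^2)$ gradient queries.
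- **Kashin (1977).** There is a universal $\kappa>0$ such that, for every $n$, some $U\in\mathbb R^{2n\times n}$ with orthonormal columns satisfies $\|Uz\|_1\ge\kappa\sqrt{2n}\,\|z\|_2$ for all $z$.

(a) Put $d=2n$, $w_0=0$ and $F(w)=f(U^\top w/\sqrt d)$. Then $\nabla F=U\nabla f/\sqrt d$. Since $\|U^\top v/\sqrt d\|_2\le\|v\|_\infty$, we have
$$\|\nabla F(x)-\nabla F(y)\|_*\le\ell\|x-y\|_\infty,\qquad\|\nabla F\|_1\ge\kappa\|\nabla f\|_2.$$
By Markov's inequality, the algorithm's output gives $\|\nabla f\|_2\le2\varepsilon/\kappa$ with probability at least $1/2$. We count this output as one further query.

For the first claim, take $\ell=\delta$ and $g=0$, so that only anchor replies carry information. For the second, take $\ell=L$ and $g=\nabla F$, so that a call to either circuit is one query to $f$. Both choices satisfy Assumptions 1 and 2.

(b) Write $w^{(1)}$ for the first coordinate of $w$. Start from zero with
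$$F(w)=\tfrac L2(w^{(1)}-\theta)^2,\qquad g(w)=(Lw^{(1)},0,\dots,0),$$
where $\theta$ is uniform on $[-\sqrt{2\Delta/L},\sqrt{2\Delta/L}]$. The error $b$ is constant, and $g$ does not depend on $\theta$. Each reply has only one informative bit.

For a fixed random seed, $N$ replies allow at most $2^N$ outputs. Each output has gradient norm at most $2\varepsilon$ only for $\theta$ in an interval of length $4\varepsilon/L$. This event must have probability at least $1/2$, so $2^N\sqrt{2/Q}\ge1/2$. □

### B.2 Proof of Theorem 5

We construct an objective whose partial derivatives are all positive outside thin, randomly placed slabs.

*Construction.* Let $E_1,\dots,E_d$ be independent standard exponential variables, and put $z_i=-2\log E_i$. Let $\theta$ be independent and uniform on $[0,1]$. Define a staircase $S$ by
$$S(0)=0,\qquad S'(x)=\sum_{k\in\mathbb Z}d\,\big(d^{-1/2}-|x-\theta-k|\big)_+.$$
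Each summand has integral one, so $S(x+1)=S(x)+1$. Since $S$ is nondecreasing, $S(x)\le x+1$. Writing a bar for the mean of the coordinates, set
$$F(w)=\log\sum_ie^{w_i+z_i}-S(\bar w).$$
Then $\nabla F(w)=\pi(w)-S'(\bar w)\mathbf 1/d$, where $\pi(w)$ is the softmax of $w+z$. Both terms are 1-Lipschitz in the Euclidean norm, the second because $S'$ is $d$-Lipschitz.

*Initial gap.* Jensen's inequality gives $F(w)\ge\log d+\bar z-1$, while $F(0)\le\log d+\max_iz_i$. Since $\min_iE_i$ has the law of $E_1/d$, we have $\mathbb E[\max_iz_i-\bar z]=2\log d$. By Markov's inequality, the gap is at most $16\log d+1$ with probability at least $7/8$.

*Replies.* Fix the algorithm's seed and answer every query with the all-ones vector. This determines at most $\sqrt d/16$ points, including the output $\hat w$, independently of $F$. Each has $S'(\bar w)\ne0$ with probability $2/\sqrt d$. With probability at least $7/8$, none does. In that case, all queried gradients are positive, and so are their moving averages. The real run then coincides with this one, and $\nabla F(\hat w)=\pi(\hat w)$.

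*Output.* We use the exponential-race representation behind the Gumbel-max trick. Choose $\mu_i\propto e^{\hat w_i/2}$ with $\sum_i\mu_i=1$, and let $Y_i=E_i/\mu_i$. Then $\pi_i(\hat w)\propto Y_i^{-2}$, and $Y=\min_iY_i$ is standard exponential.

Condition on $Y$ and the minimizing index $i^\star$. For $i\ne i^\star$, the variable $Y_i-Y$ is exponential with rate $\mu_i$, so its density is at most $\mu_i$. Therefore
$$\mathbb E\Big[\frac1{\max_i\pi_i(\hat w)}-1\Big]=\mathbb E\sum_{i\ne i^\star}\frac{Y^2}{Y_i^2}\le\mathbb E\sum_i\mu_i\int_0^\infty\frac{Y^2\,dt}{(Y+t)^2}=\mathbb EY=1.$$
By Markov's inequality, $\|\pi(\hat w)\|_2\ge\max_i\pi_i(\hat w)\ge1/5$ with probability at least $3/4$.

The three events hold together with probability at least $1/2$. Averaging over seeds shows that some $F$ satisfying the gap bound has failure probability at least $1/2$.

With exact replies, gradient descent with step size $1/2$ decreases $F$ by at least $1/100$ whenever $\|\nabla F\|_2\ge1/5$. It therefore reaches a smaller gradient within $100\Delta+1=O(\log d)$ replies. □
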